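# The Diffusion Approximation of Policy Gradient Predicts Its Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that softmax policy gradient and its diffusion approximation have the same expected regret up to a factor $1+\eta^{1/14}\operatorname{polylog}(n/\eta)$, where $\eta$ is the learning rate and $n$ the horizon. The bound holds for bandits and tabular episodic MDPs of any fixed size whose returns are light-tailed, with second moments bounded below. It is uniform over all gaps, including ties, and remains valid for $\exp(\eta^{-\Omega(1)})$ rounds. We also show that no approximation built from two moments survives for $\exp(16\log(1/\eta)/\eta)$ rounds.

## 1 Introduction

Policy gradient is much easier to analyse once its iterates are replaced by the solution of a stochastic differential equation. Lattimore (2026a) took this route for softmax bandits and left open whether the equation is faithful to the algorithm.

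There are three reasons for doubt. First, the dynamics are unstable, since a small fluctuation can decide which of two good arms wins. Second, the noise degenerates: arms evolve on unrelated time scales, and the noise of a rarely played arm is far from Gaussian. Third, the expected regret is often determined by events whose probability is polynomially small in $n$, which convergence in distribution does not see. We show that the equation is faithful nevertheless.

**Basic notation.** The Euclidean and operator norms are both written $\|\cdot\|$. The letters $c,C>0$ stand for absolute constants that may change from line to line. For a random vector $X$, let $[X]_p=(\mathbb E\|X\|^p)^{1/p}$.

**Bandit and MDP notation.** The states are arranged in $H$ layers, every state is reachable, and there are $k\ge2$ actions. Let $d$ be the number of state-action pairs. Each round produces a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ with Markov transitions and $s_h$ in layer $h$. It also produces a return $Y$, whose law depends only on $\tau$ and has mean $\sum_h r(s_h,a_h)$. A bandit is the case of a single state.

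A parameter $x\in\mathbb R^d$ defines the policy $\pi_x(a|s)\propto e^{x(s,a)}$. Write $P_x$ for the law of $(\tau,Y)$ and $\mathbb E_x$ for its expectation. The score is $\psi_x(\tau)=\nabla_x\log P_x(\tau)$, the value is $v(x)=\mathbb E_xY$, and $R(x)=v_\star-v(x)$, where $v_\star$ is the optimal value. Policy gradient (Williams, 1992) is the recursion
$$\theta_0=0,\qquad \theta_{t+1}=\theta_t+\eta Y_t\psi_{\theta_t}(\tau_t),\qquad(\tau_t,Y_t)\sim P_{\theta_t},$$
and its regret is $\operatorname{Reg}_n=\sum_{t<n}R(\theta_t)$. Throughout, $L$ is any number such that
$$L\ge\max\{d,\log(n/\eta)\},\qquad \mathbb E[Y^2\mid\tau]\ge1/L,\qquad\mathbb E[e^{|Y|/L}\mid\tau]\le2\quad\text{for all }\tau. \tag{1}$$
We write $a\lesssim b$ when $a\le L^Cb$. Nothing is assumed about the gaps, the uniqueness of the optimal policy or the probability of reaching a state.

**Contribution.** Let $\overline{\operatorname{Reg}}_n$ be the regret of the diffusion defined in Section 2. We prove that if $\epsilon=L^{CH}\eta^{1/14}\le1$, then
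$$e^{-\epsilon}\,\mathbb E[\overline{\operatorname{Reg}}_n]\le\mathbb E[\operatorname{Reg}_n]\le e^{\epsilon}\,\mathbb E[\overline{\operatorname{Reg}}_n].$$
In this range every upper or lower bound on the expected regret of the diffusion transfers to the algorithm, with its leading constant when $\epsilon\to0$. The result follows from a comparison of entire sample paths that also covers rare events. We further show that a restriction on the horizon is necessary, and illustrate the transfer with a lower bound in discrete time.

**Related work.** Lattimore (2026b) and Jia and Ouyang (2026) obtain discrete-time upper bounds by adapting particular Lyapunov arguments from the diffusion. Baudry et al. (2025) analyse the discrete algorithm directly. Jia and Ouyang also identify the diffusion as a weak-signal limit in the sense of Fan and Glynn (2021) and Kuang and Wager (2024). In our notation that regime has means of order $\eta$ and $n=O(\eta^{-2})$.

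For stochastic gradient descent, Li, Tai and E (2019) prove weak approximation for $O(1/\eta)$ steps. Longer horizons have been reached under strong convexity (Li and Wang, 2022), or under dissipativity and uniformly non-degenerate noise (Cheng et al., 2020). Softmax policy gradient has none of these properties.

We borrow several techniques. Applying a central limit theorem in blocks appears in Cheng et al. (2020). Steering one process towards another and paying with a change of measure is the generalised coupling method (Hairer et al., 2011; Kulik and Scheutzow, 2020). Absorbing a centred error into a Gaussian by recoupling is an idea used by Davie (2014).

## 2 Policy gradient in continuous time

The first two moments of the gradient estimate are
$$b(x)=\mathbb E_x[Y\psi_x]=\nabla v(x),\qquad A(x)=\mathbb E_x[Y^2\psi_x\psi_x^\top].$$
Scores lie in the space $\Theta$ of vectors whose coordinates sum to zero in every state. We work inside $\Theta$, where $A(x)$ is positive definite. With $W$ a standard Brownian motion in $\Theta$, the diffusion and its regret are
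$$y_0=0,\qquad dy_t=\eta\, b(y_t)\,dt+\eta A(y_t)^{1/2}dW_t,\qquad\overline{\operatorname{Reg}}_n=\int_0^nR(y_t)\,dt. \tag{2}$$
The coefficients are bounded and smooth, so there is a unique strong solution.

For a bandit with means $\mu_a$ and variances $\sigma_a^2$, equation (2) has the law of Algorithm 2 of Lattimore (2026a) with
$$\Sigma=\operatorname{diag}(\sigma_a^2+\mu_a^2).$$
The term $\mu_a^2$, omitted there, accounts for the sampling of actions.

**Elementary properties.** Let $q_x(s,a)$ be the probability of visiting $(s,a)$, let $Q_x$ be the action-value function, and let $\alpha_x$ be the advantage function. The policy gradient theorem and the performance difference lemma (Kakade and Langford, 2002) state that
$$b(x)(s,a)=q_x(s,a)\alpha_x(s,a),\qquad v(y)-v(x)=\mathbb E_y\sum_h\alpha_x(s_h,a_h). \tag{3}$$
In particular, $g(x):=\|b(x)\|_1=\mathbb E_x\sum_h|\alpha_x(s_h,a_h)|$.

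The definition of the softmax gives
$$P_y\le e^{2H\|x-y\|_\infty}P_x,\qquad P_y\le k^HP_0. \tag{4}$$
Using an optimal policy in place of $x$ in (3) shows that $R(y)$ is the $P_y$-expectation of a fixed non-negative function. Hence
$$R(y)\le e^{2H\|x-y\|_\infty}R(x),\qquad R(y)\le k^HR(0). \tag{5}$$

Although $A(x)$ can have arbitrarily small eigenvalues, the coefficients are regular in the local norm $\|w\|_x=\|A(x)^{-1/2}w\|$. The next lemma is proved in Appendix B.

**Lemma 1 (regularity).** *Suppose that $|Y|\lesssim1$ and $\|x-y\|\le1/H$. Then:*

- *(a) $\|A(x)^{-1/2}A(y)^{1/2}-\mathrm{Id}\|\lesssim\|x-y\|$;*
- *(b) $\mathbb E_x\|\psi_y-\psi_x\|_x^2\lesssim\|x-y\|^2$;*
- *(c) $g(y)\lesssim g(x)$, and $\|\partial_u^ib(y)\|_x^2\lesssim g(x)$ for all unit vectors $u$ and $i\in\{0,1,2\}$.*

## 3 Upper bounds

**Theorem 2.** *Suppose that (1) holds and $\epsilon=L^{CH}\eta^{1/14}\le1$. Then*
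$$e^{-\epsilon}\,\mathbb E[\overline{\operatorname{Reg}}_n]\le\mathbb E[\operatorname{Reg}_n]\le e^{\epsilon}\,\mathbb E[\overline{\operatorname{Reg}}_n].$$

To compare paths, we run the algorithm on a Poisson clock. Let $N$ be an independent Poisson process of rate one and put $x_t=\theta_{N_t}$.

**Theorem 3.** *Under the same assumptions, there are equivalent probability measures $\mathbb P$ and $\mathbb Q$ on a space carrying processes $(x_t)$ and $(y_t)$ with the following properties. Under $\mathbb P$ the process $x$ is policy gradient on the Poisson clock, and under $\mathbb Q$ the process $y$ solves (2). With probability at least $1-e^{-L}$ under each measure,*
$$\sup_{t\le n}\|x_t-y_t\|\le\epsilon\qquad\text{and}\qquad\Big|\log\frac{d\mathbb Q}{d\mathbb P}\Big|\le\epsilon .$$
*The same holds if the diffusion is run at any constant speed $\lambda$ with $|\lambda-1|\le2\eta^{6/7}$.*

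**Conventions.** Let $p=4L$ and $[X]=[X]_p$. An event is *negligible* if its probability is at most $e^{-4L}$. By Markov's inequality, $\{\|X\|>e[X]\}$ is negligible. "With high probability" means outside a union of negligible events. Fewer than $n/\eta^2\le e^{2L}$ such events are discarded in the whole proof, so their union has probability at most $e^{-2L}$.

While proving Theorem 3 we may assume that $|Y|\lesssim1$. Indeed, given $\tau$, use extra randomness to enlarge $\{|Y|>L(5L+1)\}$ to an event of probability exactly $e^{-5L}$. By (1), the conditional second moment of $Y$ on this event is $\lesssim1$. Replace $Y$ there by its conditional mean plus or minus its conditional standard deviation, with a fair sign. This preserves the first two moments, and it is negligible that any return before time $n$ is changed.

Define the *activity*
$$\Lambda(x)=\eta g(x)+\eta^2\operatorname{tr}A(x),$$
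which measures how fast the drift and noise move the parameter. Long horizons are tractable because the total activity is polylogarithmic in $n$ on every instance, whether or not the algorithm learns.

**Lemma 4 (activity).** *With high probability, $\int_0^n\Lambda(x_t)\,dt\le L^{CH}$.*

*Proof.* The generator of $(x_t)$ is $\mathcal Lf(x)=\mathbb E_x[f(x+\eta Y\psi_x)-f(x)]$.

We first bound the logits by the argument of Lattimore (2026a, Lemma 2). Since $x\in\Theta$, we have $\mathbb E_x|\psi_x(s,a)|\le2\pi_x(a|s)\le2e^{x(s,a)}$. Therefore
$$\mathcal Le^{-x(s,a)}\le4\eta\max|Y|\le1,$$
and $e^{-x_t(s,a)}+n-t$ is a non-negative supermartingale on $[0,n]$. The maximal inequality bounds each logit from below, and the zero-sum constraint then bounds it from above. Thus with high probability $\sup_{t\le n}\|x_t\|_\infty\le K$, for some $1\le K\lesssim1$. We stop the process if this fails.

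Let $b_h,g_h,A_h,\Lambda_h$ be the parts of $b,g,A,\Lambda$ belonging to the coordinates in layer $h$. The subscript $>h$ denotes a sum over later layers. Fix $h$, and cut $[0,n]$ into windows at the times when $\int_0^t\Lambda_{>h}$ reaches a multiple of $c_0=L^{-C}$.

In a window, the coordinates in later layers have total drift at most $c_0$, predictable variation at most $c_0$, and jumps $\lesssim\eta$. By Proposition 8(a), with high probability they move by at most $1/H$. We also stop if this fails.

Let $z$ be the parameter at the start of a window and $x$ its value during the window. For $s$ in layer $h$, the performance difference lemma gives
$$Q_z(s,a)-Q_x(s,a)=\mathbb E_z\Big[\sum_{h'>h}\alpha_x(s_{h'},a_{h'})\,\Big|\,s_h=s,a_h=a\Big].$$
This conditional law involves only later layers, so it is at most $e^2$ times the corresponding law under $x$. Summing over layer $h$,
$$\sum_{s,a}q_x(s,a)|Q_z(s,a)-Q_x(s,a)|\le e^2g_{>h}(x).$$
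Consequently the vector
$$\tilde b(s,a)=q_x(s,a)\Big(Q_z(s,a)-\sum_{a'}\pi_x(a'|s)Q_z(s,a')\Big)$$
satisfies $\|\tilde b-b_h(x)\|_1\le15g_{>h}(x)$.

In each state, let $w(s,\cdot)$ rank the actions from $1$ to $k$ in increasing order of $Q_z(s,\cdot)$, breaking ties arbitrarily. If $a,a'$ are independent samples from $\pi_x(\cdot|s)$ and $q_x(s)$ is the probability of visiting $s$, then
$$\begin{aligned}\langle w,\tilde b\rangle&=\frac12\sum_sq_x(s)\,\mathbb E\big[(w(s,a)-w(s,a'))(Q_z(s,a)-Q_z(s,a'))\big]\\&\ge\frac12\sum_sq_x(s)\,\mathbb E|Q_z(s,a)-Q_z(s,a')|\ge\frac12\|\tilde b\|_1 .\end{aligned}$$
Hence $\langle w,b_h\rangle\ge g_h/2-20kg_{>h}$.

Write $x^{(h)}$ for the coordinates in layer $h$, and let $\Phi(x)=\|x^{(h)}\|^2+6K\langle w,x^{(h)}\rangle$. Then
$$\mathcal L\Phi=2\eta\langle x^{(h)},b_h\rangle+\eta^2\operatorname{tr}A_h+6K\eta\langle w,b_h\rangle\ge\Lambda_h-120kK\Lambda_{>h}.$$
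Let $I$ be the integral of $\Lambda_h$ over the window. The martingale part of $\Phi(x_t)$ has jumps $\lesssim1$ and predictable variation $\lesssim I$. By Proposition 8(a), its increment is at least $-I/2-L^C$ with high probability. Since $|\Phi|\lesssim1$, it follows that $I\lesssim1$.

Summing over the windows gives $\int_0^n\Lambda_h\lesssim1+\int_0^n\Lambda_{>h}$. Backward induction on $h$ completes the proof. ∎

For the rest of the proof of Theorem 3, replace $L$ by $L^{CH}$. The total activity is then at most $L$, and we may still assume that $\eta\le L^{-C}$. Put $\zeta=\eta^{1/28}$.

We divide time into blocks with activity about $\zeta^{24}$. A block starting at $x$ has length and noise matrix
$$m(x)=\frac{\zeta^{24}}{\Lambda(x)+1/n},\qquad\Gamma(x)=\eta\sqrt{m(x)}\,A(x)^{1/2}.$$
These definitions imply
$$\operatorname{tr}(\Gamma^2)\le\zeta^{24},\qquad\eta mg\le\zeta^{24},\qquad\sqrt{mg}\le\zeta^{-2}. \tag{6}$$

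Let $\rho=L^C\zeta^{12}$. In a block where the algorithm starts at $x_0$, the *clamped* version of either process evaluates its coefficients or jump law at the projection of its position onto the ball of radius $\rho$ about $x_0$. It agrees with the original process until it leaves that ball.

**Lemma 5 (one block).** *Let $m=m(x_0)$ and $\Gamma=\Gamma(x_0)$. The clamped algorithm can be coupled with a Brownian motion $W$ on $[0,m]$ so that, with $G=W_m/\sqrt m$,*
$$x_m=x_0+\eta mb(x_0)+\Gamma(G+U)+\eta Z.$$
*If $\|y_0-x_0\|\le\zeta^{12}$ and $\|u\|\le\zeta^{12}$, then the clamped diffusion with speed $\lambda$, driven by $W_t+tu/\sqrt m$, satisfies*
$$y_m=y_0+\eta mb(y_0)+\Gamma(G+u+U').$$
*The errors obey*
$$\mathbb EZ=0,\qquad[Z]\lesssim1,\qquad[U]+[U']\lesssim\zeta^9,\qquad\|\mathbb EU\|+\|\mathbb EU'\|\lesssim\zeta^{22}.$$
*For each process, leaving the ball is negligible.*

The proof is in Appendix C. The errors $U$ and $U'$ are small relative to the local noise, so a small shift of the Brownian motion can remove them. The error $Z$ may point in directions with almost no noise. We leave it uncorrected and only prevent the drift from amplifying it.

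*Proof of Theorem 3.*

**Step 1: Construction.** Let $t_0=0$ and $t_{j+1}=t_j+m_j$, where $x^j=x_{t_j}$, $y^j=y_{t_j}$, $m_j=m(x^j)$ and $\Gamma_j=\Gamma(x^j)$. Let $\mathcal F_j$ contain all randomness from earlier blocks. Given $\mathcal F_j$, generate block $j$ by Lemma 5 with a shift $u_j$, and put $F_j=\Gamma_j(U_j'-U_j)$.

Group the blocks into epochs of $J=\lceil\zeta^{-10}\rceil$ blocks. Let $E_i=\sum_{iJ\le j<(i+1)J}F_j$ and $E_{-1}=0$. For $j$ in epoch $i$, choose
$$u_j=-\Gamma_j^{-1}\Big(\eta m_j\big(b(y^j)-b(x^j)\big)+E_{i-1}/J\Big). \tag{7}$$
This cancels the difference of the drifts and repays the previous epoch's error in equal instalments.

Let $B=\lceil L^C\zeta^{-24}\rceil$ and $\bar u=L^C\zeta^{14}\le\zeta^{12}$. Stop at the first index $j=\kappa$ for which one of the following holds:

- (a) $t_j\ge n$;
- (b) a process left its ball during block $j-1$;
- (c) $j=B$;
- (d) $\|y^j-x^j\|>\zeta^{12}$ or $\|u_j\|>\bar u$.

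If $x$ leaves its ball, continue it from that moment with its true dynamics and fresh randomness. The process $y$ always solves the unclamped equation, while the error terms always refer to the clamped processes. From $t_\kappa$ onwards, run both processes independently without shifts, and set $F_j=Z_j=0$. Call the resulting measure $\mathbb P$. Every block of $x$ has the correct conditional law, so $x$ is policy gradient under $\mathbb P$.

**Step 2: The construction reaches the horizon.** By Lemma 5, with high probability (b) does not occur. In a block without an exit, Lemma 1 shows that the integral of $\Lambda+1/n$ is $\gtrsim\zeta^{24}$. Lemma 4 therefore rules out (c) before time $n$.

It remains to exclude (d). In the absence of exits, $x$ moves by at most $2J\rho\lesssim\zeta^2$ over $2J$ blocks. Lemma 1 then gives
$$\|\Gamma_j^{-1}\Gamma_{j'}\|\lesssim1\qquad\text{for }|j-j'|\le2J. \tag{8}$$
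Subtract conditional means and apply Proposition 8(b), using Lemma 5 and (8). With high probability, for every epoch $i$, every $l\le J$ and every $j\le B$,
$$\Big\|\Gamma_{iJ}^{-1}\sum_{j'=iJ}^{iJ+l-1}F_{j'}\Big\|\lesssim\sqrt J\zeta^9+J\zeta^{22}\lesssim\zeta^4,\qquad\Big\|\eta\sum_{j'<j}Z_{j'}\Big\|\lesssim\eta\sqrt B\lesssim\zeta^{16}. \tag{9}$$
For $j=iJ+l\le\kappa$ with $0\le l<J$, Lemma 5 and (7) give the identity
$$y^j-x^j=\Big(1-\frac lJ\Big)E_{i-1}+\sum_{j'=iJ}^{j-1}F_{j'}-\eta\sum_{j'<j}Z_{j'}.$$
By (6) and (9), $\|y^j-x^j\|\lesssim\zeta^{16}$. Substituting in (7) and using Lemma 1(c), (8) and (9),
$$\|u_j\|\lesssim\sqrt{m_jg(x^j)}\,\zeta^{16}+\zeta^4/J\lesssim\zeta^{14}.$$
These estimates do not depend on the constant in $\bar u$, so choosing it large enough excludes (d). Thus with high probability $t_\kappa\ge n$ and $\sup_{t\le n}\|x_t-y_t\|\le2\rho$.

**Step 3: The change of measure.** Define
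$$\frac{d\mathbb Q}{d\mathbb P}=\prod_{j<\kappa}\exp\Big(-\langle u_j,G_j\rangle-\frac12\|u_j\|^2\Big).$$
Each factor has conditional mean one. By the Cameron–Martin formula, under $\mathbb Q$ the shifted process driving block $j$ is a Brownian motion given $\mathcal F_j$. Hence $y$ is the diffusion under $\mathbb Q$.

The stopping rule ensures that
$$\sum_{j<\kappa}\|u_j\|^2\le B\bar u^2\lesssim\zeta^4.$$
The vector $G_j$ is conditionally standard Gaussian under $\mathbb P$, and so is $G_j+u_j$ under $\mathbb Q$. Outside a negligible event under either measure, it follows that $|\log(d\mathbb Q/d\mathbb P)|\lesssim\zeta^2=\eta^{1/14}$.

Return now to the original $L$. The discarded events have $\mathbb P$-probability at most $e^{-2L}$, and hence $\mathbb Q$-probability at most $e^{1-2L}+e^{-4L}\le e^{-L}$. ∎

*Proof of Theorem 2.* We first remove the Poisson clock. Let $f(t)=\mathbb E[\operatorname{Reg}_t]$, $r_t=\mathbb ER(\theta_t)$ and $\gamma=\eta^{6/7}$. Since $\|\theta_{t+1}-\theta_t\|_\infty\le\eta|Y_t|$, equations (1) and (5) and Jensen's inequality give $e^{-\gamma}r_t\le r_{t+1}\le e^\gamma r_t$. Summing geometric series, for every integer $i\ge-n$,
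$$r_n\frac{1-e^{-\gamma i}}{1-e^{-\gamma}}\le f(n+i)-f(n)\le r_n\frac{e^{\gamma i}-1}{e^\gamma-1}.$$
Let $T_\pm=(1\pm\gamma)n$. The Poisson moment generating function gives $\mathbb Ee^{\gamma(N_{T_-}-n)}\le1$ and $\mathbb Ee^{-\gamma(N_{T_+}-n)}\le1$. Therefore
$$\mathbb Ef(N_{T_-})\le f(n)\le\mathbb Ef(N_{T_+}). \tag{10}$$

For $T\in\{T_-,T_+\}$, apply Theorem 3 with horizon $2n$, speed $\lambda=n/T$ and $3L$ in place of $L$. Let $\epsilon'$ be its accuracy. We have
$$\mathbb E_{\mathbb P}\int_0^TR(x_t)\,dt=\mathbb Ef(N_T),\qquad\mathbb E_{\mathbb Q}\int_0^TR(y_t)\,dt=\lambda^{-1}\mathbb E[\overline{\operatorname{Reg}}_n].$$
By (5), the contributions of the good event to these expectations agree within a factor $e^{(2H+1)\epsilon'}$. Its complement contributes at most
$$2nk^He^{-3L}R(0)\le\eta R(0)\le\eta f(n)$$
to either one. Combining this with (10) and enlarging $C$ proves the theorem. ∎

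## 4 Lower bounds

**A limit on the horizon.** Theorem 2 says that the regret depends essentially on only two moments of the returns. Eventually the third moment matters.

Let $X$ equal $2$ with probability $1/5$ and $-1/2$ otherwise, so that its first three moments are $0$, $1$ and $3/2$. In the two-armed bandit $\nu_\pm$, the first arm pays $\eta/2\pm\sqrt{1-\eta^2/4}\,X$. The reward of the second arm has the law of the negative of this variable. Both bandits have gap $\eta$ and $\Sigma=\mathrm{Id}$, so they have the same diffusion.

**Theorem 6.** *For $\eta\le c$ and all $n$,*
$$\mathbb E_{\nu_+}[\operatorname{Reg}_n]\le\frac2{\eta^2}+\frac{\log(1+n)}{2\eta},\qquad\mathbb E_{\nu_-}[\operatorname{Reg}_n]\ge\frac12(\eta n)^{\eta/5}-1.$$
*In particular, at $n=\lceil\eta^{-16/\eta}\rceil$ the ratio of the two regrets diverges as $\eta\to0$.*

*Proof.* Let $Z_t=\theta_t(1)-\theta_t(2)$, let $\pi_t$ be the probability of the first arm, and put $w_t=\pi_t^2+(1-\pi_t)^2\in[1/2,1]$. For $|\beta|\le1$, a Taylor expansion under $\nu_\pm$ gives
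$$\mathbb E\big[e^{-\beta(Z_{t+1}-Z_t)}\mid\theta_t\big]=1+2\beta\eta^2\pi_t(1-\pi_t)\big(\beta-1\mp\beta^2\eta w_t+O(\eta^2)\big).$$

For $\nu_+$ we use the decomposition $1-\pi_t=(1-\pi_t)^2+\pi_t(1-\pi_t)$ of Baudry et al. (2025). Taking $\beta=1$ and using $e^{-Z_t}=(1-\pi_t)/\pi_t$ yields $\sum_t\mathbb E(1-\pi_t)^2\le2/\eta^3$. Taking $\beta=-1$ yields $\mathbb Ee^{Z_n}\le1+n$. By Jensen's inequality,
$$2\eta^2\sum_{t<n}\mathbb E[\pi_t(1-\pi_t)]=\mathbb EZ_n\le\log(1+n).$$
The first claim follows.

For $\nu_-$, put $K=1+\mathbb E[\operatorname{Reg}_n]$. Taking $\beta=1$ gives $\mathbb Ee^{-Z_t}\le K$ for $t\le n$. Taking $\beta=1-\eta/4$ makes $e^{-\beta Z_t}$ a submartingale. By Hölder's inequality,
$$1\le\mathbb Ee^{-\beta Z_t}\le\tfrac12+K\,\mathbb P(Z_t<1)^{\eta/4}.$$
The instantaneous regret is at least $\eta/4$ when $Z_t<1$. Hence $K\ge(\eta n/4)(2K)^{-4/\eta}$, which implies $(2K)^{5/\eta}\ge\eta n$. ∎

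**Transferring a lower bound.** Lattimore (2026a) showed that the diffusion can have linear regret when $\eta$ exceeds the squared gap by a large constant factor. To illustrate Theorem 2, we give a short proof of a version with $\Sigma=\mathrm{Id}$ and read off the result for the algorithm.

**Corollary 7.** *Consider the Gaussian bandit with means $\mu=(1,1-\Delta,0,\dots,0)$ and variances $1-\mu_a^2$. If $\Delta^2\le\eta\le k^{-C}$ and $k/\eta\le n\le e^{(k-2)/2}$, then $\mathbb E[\operatorname{Reg}_n]\ge cn\Delta$.*

*Proof.* Condition (1) holds with $L=Ck$, so it suffices to consider the diffusion. Put $u_a=e^{-y(a)}$ and $S=\sum_ae^{y(a)}$, and use the clock $s(t)=\int_0^t\eta/S$. Since $u_a\pi(a)=1/S$, Itô's formula gives, for $a\ne2$,
$$d(u_a-u_2)=\Big(\mu_2-\mu_a+\frac\eta2(\pi(2)-\pi(a))\Big)ds+dM_a,\qquad d\langle M_a\rangle=\eta(u_a+u_2)\,ds.$$

Stop when $t=n$, $s=5$ or some $|M_a|=1/10$. Until then, $|u_a-u_2|\le1.1s+0.1$. The logits sum to zero, so $\min_au_a\le1\le\max_au_a$. Hence all $u_a\le13$ and $\langle M_a\rangle\le130\eta$. The third stopping condition therefore has probability at most $2ke^{-c/\eta}$, and we discard it.

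When $s\ge4$, we have $u_a\ge0.9s-0.1\ge e$ for every $a\ge3$. Then $y(1)+y(2)\ge k-2$, so $S\ge n$. Thus $s\le4+\eta$ throughout, and we stop at $t=n$.

While $s\le1/10$, all $u_a$ lie in $[1/2,3/2]$ and $S\le2k$. The clock therefore passes $1/10$ before time $n/2$, and $\langle M_1\rangle/\eta\in[1/10,130]$ on $[n/2,n]$.

Write $M_1=\sqrt\eta\,W_{\langle M_1\rangle/\eta}$ for a Brownian motion $W$. With probability at least $c$, we have $W\ge10$ on $[1/10,130]$. On this event, $u_1-u_2\ge10\sqrt\eta-5(\Delta+\eta)\ge0$ throughout $[n/2,n]$. So $\pi(1)\le1/2$ there, and the regret is at least $n\Delta/4$. ∎

## 5 Discussion

**Universality.** Within the range of Theorem 2, changing the returns while keeping their first two moments changes the expected regret by a factor of at most $e^{2\epsilon}$. The algorithm also inherits the scaling symmetry of the diffusion. For $k$-armed bandits with rewards in $\{-1,1\}$ and gap vector $\Delta$, rescaling time in (2) gives a single function $\Psi_k$ such that $\mathbb E[\operatorname{Reg}_n]$ is within a factor $e^\epsilon$ of $\eta^{-1}\Psi_k(\Delta/\eta,\eta^2n)$.

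**The horizon.** For bandits with a fixed number of arms, the approximation is uniformly accurate when $\log n\le\eta^{-c}$. It already fails for two arms when $\log n\approx16\log(1/\eta)/\eta$. We have not determined the best exponent, and we have not optimised the rate $\eta^{1/14}$.

**The assumptions.** The exponential dependence on $H$ comes only from Lemma 4, and we do not know whether it is necessary. The lower bound on $\mathbb E[Y^2\mid\tau]$ permits deterministic returns but excludes returns that are identically zero. In particular, it excludes the degenerate instance in the lower bound of Lattimore (2026a), which is why Corollary 7 needed its own diffusion argument.

## References

- D. Baudry, E. Johnson, S. Vary, C. Pike-Burke and P. Rebeschini. Does stochastic gradient really succeed for bandits? NeurIPS, 2025.
- P. Berthet and D. M. Mason. Revisiting two strong approximation results of Dudley and Philipp. *High Dimensional Probability*, IMS Lecture Notes 51, 2006.
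- D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.*, 1973.
- X. Cheng, D. Yin, P. L. Bartlett and M. I. Jordan. Stochastic gradient and Langevin processes. ICML, 2020.
- A. Davie. KMT theory applied to approximations of SDE. *Stochastic Analysis and Applications*, Springer, 2014.
- L. Fan and P. W. Glynn. Diffusion approximations for Thompson sampling. Preprint, 2021.
- D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
- M. Hairer, J. C. Mattingly and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields*, 2011.
- Y. Jia and D. Ouyang. Convergence and regret of the policy gradient for multi-armed bandits in diffusion environment. arXiv:2607.29593, 2026.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
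- X. Kuang and S. Wager. Weak signal asymptotics for sequentially randomized experiments. *Management Science*, 2024.
- A. Kulik and M. Scheutzow. Well-posedness, stability and sensitivities for stochastic delay equations: a generalized coupling approach. *Ann. Probab.*, 2020.
- T. Lattimore. A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219, 2026a.
- T. Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026b.
- L. Li and Y. Wang. On uniform-in-time diffusion approximation for stochastic gradient descent. arXiv:2207.04922, 2022.
- Q. Li, C. Tai and W. E. Stochastic modified equations and dynamics of stochastic gradient algorithms I. *JMLR*, 2019.
- S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.*, 1995.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
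- R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.
- A. Yu. Zaitsev. Estimates of the Lévy–Prokhorov distance in the multivariate central limit theorem for random variables with finite exponential moments. *Theory Probab. Appl.*, 1987.

## A Technical inequalities

**Proposition 8** (Freedman, 1975; van de Geer, 1995; Burkholder, 1973).

*(a) Let $M$ be a real martingale starting at zero with jumps bounded by $a$. For $0<\gamma\le1/a$ and $u>0$,*
$$\mathbb P(\exists t:M_t\ge\gamma\langle M\rangle_t+u/\gamma)\le e^{-u}.$$
*Consequently, a $\Theta$-valued martingale starting at zero with jumps bounded by $a$ and $\operatorname{tr}\langle M\rangle\le r^2$ satisfies $[\sup_t\|M_t\|]_{2p}\lesssim r+a$.*

*(b) Martingale differences $D_j$ in $\Theta$ satisfy $[\max_l\|\sum_{j\le l}D_j\|]\lesssim(\sum_j[D_j]^2)^{1/2}$.*

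**Proposition 9** (Zaitsev, 1987, as stated by Berthet and Mason, 2006, (1.1)). *Let $S$ be a sum of independent centred vectors in $\mathbb R^d$, each of norm at most $a$. For each $t>0$, it can be coupled with a centred Gaussian $X$ of the same covariance so that*
$$\mathbb P(\|S-X\|>t)\le Cd^2\exp\big(-ct/(d^2a)\big).$$

The same holds for a compensated compound Poisson vector with jumps bounded by $a$. To see this, approximate it by binomial sums and take a weak limit point of the couplings.

**Proposition 10.** *Let $G$ be standard Gaussian in $\mathbb R^d$ and let $D$ be independent of $G$ and centred. There is a standard Gaussian $G'$, a function of $(G,D)$, with*
$$[G+D-G']_p\le Cpd\,[D]_{2p}^2.$$

*Proof.* Put $a=1/(pd)$, and let $D'$ be $D\mathbf 1\{\|D\|\le a\}$ minus its mean. Then $\|D'\|\le2a$, $[D']_2\le[D]_2$ and $[D-D']_p\le2[D]_{2p}^2/a$.

For $t\in[0,1]$, the density of $G+tD'$ solves the continuity equation with velocity
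$$v_t(z)=\frac{\mathbb E[D'(e^{w}-1)]}{\mathbb Ee^{w}},\qquad w=t\langle z,D'\rangle-\frac{t^2}2\|D'\|^2,$$
where we used $\mathbb ED'=0$. This field is bounded and Lipschitz, so its flow $T_t$ is invertible and carries the law of $G$ to that of $G+tD'$. Thus $G'=T_1^{-1}(G+D')$ is standard Gaussian, and
$$[G+D'-G']_p\le\int_0^1[v_t(G+tD')]_p\,dt.$$
Jensen's inequality gives $\mathbb Ee^w\ge1/2$. Hence $\|v_t(z)\|\le C[D]_2^2(1+\|z\|)e^{2a\|z\|}$. Since $\mathbb Ee^{4ap\|G\|}\le C$, Cauchy–Schwarz bounds the integrand by $C\sqrt{pd}\,[D]_2^2$. ∎

## B Proof of Lemma 1

Fix $w\in\Theta$ with $w^\top A(x)w=1$, and let $\bar w(s,a)=w(s,a)-\sum_{a'}\pi_x(a'|s)w(s,a')$. The terms of $\langle w,\psi_x\rangle=\sum_h\bar w(s_h,a_h)$ are martingale differences. By (1),
$$\mathbb E_x\sum_h\bar w(s_h,a_h)^2=\mathbb E_x\langle w,\psi_x\rangle^2\le L.$$
Moreover,
$$\langle w,\psi_y\rangle=\sum_h\Big(\bar w(s_h,a_h)-\sum_a\pi_y(a|s_h)\bar w(s_h,a)\Big).$$
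For $\|y-x\|\le1/H$, the probability $\pi_y(a|s)$ and its first two directional derivatives are bounded by $C\pi_x(a|s)$. Therefore $\langle w,\psi_y\rangle$ and its first two directional derivatives are bounded by $C\chi$, where
$$\chi=\sum_h\Big(|\bar w(s_h,a_h)|+\sum_a\pi_x(a|s_h)|\bar w(s_h,a)|\Big),\qquad\mathbb E_x\chi^2\le4HL.$$
Part (b) follows by summing over an $A(x)$-orthonormal basis of vectors $w$.

The ratio $\ell_y=P_y(\tau)/P_x(\tau)$ and its first two derivatives are $\lesssim1$. Put $f=\sum_h\alpha_x(s_h,a_h)$, so that $|f|\lesssim1$ and $\mathbb E_x|f|\le g(x)$. Differentiating the second identity in (3) gives
$$b(y)=\mathbb E_x[f\ell_y\psi_y].$$
Hence $g(y)\lesssim g(x)$, and $|\langle w,\partial_u^ib(y)\rangle|\lesssim\mathbb E_x[|f|\chi]\lesssim\sqrt{g(x)}$ for $i\le2$. Taking the supremum over $w$ proves (c).

Differentiating $w^\top A(y)w=\mathbb E_x[\ell_yY^2\langle w,\psi_y\rangle^2]$ shows that $|w^\top(A(y)-A(x))w|\lesssim\|x-y\|$. Together with the same bound with $x$ and $y$ exchanged, this gives $\|E\|\lesssim\|x-y\|$ for
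$$E=A(x)^{-1/2}(A(y)-A(x))A(y)^{-1/2}.$$
Let $(\sigma_i,e_i)$ and $(\sigma_j',e_j')$ be orthonormal eigensystems of $A(x)^{1/2}$ and $A(y)^{1/2}$. Then
$$e_i^\top\big(A(x)^{-1/2}A(y)^{1/2}-\mathrm{Id}\big)e_j'=\frac{\sigma_j'}{\sigma_i+\sigma_j'}\,e_i^\top Ee_j'.$$
Comparing Frobenius norms proves (a). ∎

## C Proof of Lemma 5

Write $A=A(x_0)$ and $g=g(x_0)$. For whichever clamped process is under discussion, let $z_t$ be its projection onto the ball.

**Displacement and drift.** By Lemma 1 and (6), each process has total drift $\lesssim\zeta^{24}$, including the contribution of $u$. Its predictable variation is $\lesssim\zeta^{24}$ and its jumps are $\lesssim\eta$. By Proposition 8(a), its maximal distance from $x_0$ has $[\cdot]$-norm $\lesssim\zeta^{12}$. This estimate uses only $\rho\le1/H$, so a large enough constant in $\rho$ makes exit negligible. The drift bound and Cauchy–Schwarz on the exit event then give $\|\mathbb Ez_t-z_0\|\lesssim\zeta^{24}$.

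Let
$$U_0=(mA)^{-1/2}\int_0^m\big(\lambda b(z_t)-b(z_0)\big)dt,$$
with $\lambda=1$ for the algorithm. Taylor's theorem at $z_0$, Lemma 1(c) and $|\lambda-1|\le2\zeta^{24}$ give
$$\|U_0\|\lesssim\sqrt{mg}\,\zeta^{12}\le\zeta^{10},\qquad\|\mathbb EU_0\|\lesssim\sqrt{mg}\,\zeta^{24}\le\zeta^{22}. \tag{11}$$

**The diffusion.** By definition,
$$U'=U_0+\frac1{\sqrt m}\int_0^m\big(\sqrt\lambda A^{-1/2}A(z_t)^{1/2}-\mathrm{Id}\big)\Big(dW_t+\frac u{\sqrt m}dt\Big).$$
The matrix in the integral has norm $\lesssim\zeta^{12}$ by Lemma 1(a). The second term therefore has $[\cdot]$-norm $\lesssim\zeta^{12}$ and mean $\lesssim\zeta^{24}$. This proves the bounds on $U'$.

**The algorithm.** Marks $(\tau,Y)$ arrive with intensity $P_{z_{t-}}dt$. Let $S$ be the compensated sum of $Y\psi_{z_{t-}}(\tau)$ over $[0,m]$, so that
$$x_m=x_0+\eta mb(x_0)+\Gamma U_0+\eta S.$$
Call a random vector *small* if it equals $Z+(mA)^{1/2}U_1$ with $[Z]\lesssim1$ and $[U_1]\lesssim\zeta^9$. It suffices to couple $S$ with $X\sim\mathcal N(0,mA)$ so that $S-X$ is small. Indeed, $S-X$ is centred, so we can centre $Z$ and $U_1$ separately. We then take $U=U_0+U_1$ and $G=(mA)^{-1/2}X$, and add an independent Brownian bridge to obtain $W$.

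We use one observation repeatedly. Suppose that a martingale $M$ has jumps $\lesssim1$ and that $(mA)^{-1/2}M$ has predictable variation $\lesssim r^2$. Let $\Pi_r$ project onto the eigenspaces of $mA$ with eigenvalue at least $r^{-2}$. Then
$$[(\mathrm{Id}-\Pi_r)M]_{2p}\lesssim1,\qquad[(mA)^{-1/2}\Pi_rM]_{2p}\lesssim r. \tag{12}$$
This follows from Proposition 8(a), because the first martingale has variation $\lesssim1$ and the second has jumps $\lesssim r$.

*Freezing the scores.* By Lemma 1(b), (4) and (12) with $r=\zeta^{12}$, replacing $\psi_{z_{t-}}$ by $\psi_{x_0}$ changes $S$ by a small vector. We make this replacement.

*Freezing the intensity.* Let $\beta=2H\rho$. By (4), the marks can be generated from two sources:

- a base Poisson process with constant intensity $e^{-\beta}P_{x_0}$;
- extra marks with intensity $P_{z_{t-}}-e^{-\beta}P_{x_0}\le3\beta P_{x_0}$, obtained by thinning an independent Poisson process.

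Split the block into consecutive intervals of lengths $m_1=(1-\zeta^6)m$ and $m_2=\zeta^6m$. Accordingly, write $S=S_1+S_2+D_1+D_2$, where $S_i$ and $D_i$ are the compensated base and extra sums on interval $i$.

Since $\mathbb E_{x_0}\|Y\psi_{x_0}\|_{x_0}^2\le d$, estimate (12) applies to $D_2$ with $r=\zeta^9$ and to $D_1$ with $r=\zeta^6$. Thus $D_1+D_2$ differs by a small vector from $D=\Pi_{\zeta^6}D_1$, and
$$[(m_2A)^{-1/2}D]_{2p}\lesssim\zeta^3. \tag{13}$$

*Coupling the base sums.* Apply Proposition 9 to $S_i$, taking $t=L^C$ large enough that the exceptional probability is at most $e^{-2pL}$. Both $S_i$ and its Gaussian counterpart have $[\cdot]_{2p}$-norm $\lesssim\sqrt n\le e^L$. Cauchy–Schwarz therefore gives vectors $X_i\sim\mathcal N(0,m_iA)$ with
$$[S_i-e^{-\beta/2}X_i]\lesssim1.$$
Since $\beta\lesssim\zeta^{12}$, each $S_i-X_i$ is small. We realise $X_i$ as a function of $S_i$ and its own independent randomness. Taking optimal couplings makes this choice measurable in $x_0$ (Villani, 2009, Corollary 5.22).

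*Absorbing the remainder.* So far, $S-(X_1+X_2+D)$ is small. The compensated extra sum remains a martingale when the entire base process and the coupling randomness are revealed at time zero. Hence $\mathbb E[D\mid X_1]=0$. Also, $X_2$ depends only on the base marks in the second interval and its own randomness, so it is independent of $(X_1,D)$.

Conditionally on $X_1$, apply Proposition 10 to $(m_2A)^{-1/2}X_2$ and $(m_2A)^{-1/2}D$. Averaging the $p$th power of its bound and using (13) gives $X_2'\sim\mathcal N(0,m_2A)$, independent of $X_1$, with
$$\big[(mA)^{-1/2}(X_2+D-X_2')\big]\lesssim\sqrt{m_2/m}\;\zeta^6=\zeta^9.$$
Therefore $X=X_1+X_2'$ has law $\mathcal N(0,mA)$ and $S-X$ is small. ∎
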